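\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WFR}{\mathrm{WFR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\title{A Short Proof of the Discrete Wasserstein--Fisher--Rao\\ Equivalence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced optimal transport on a finite set models populations that are counted by type at a few observation times. Ying, Wang, Zhou and Zhang showed that the dynamic Wasserstein--Fisher--Rao (WFR) problem on such a set is equivalent to a static problem over semi-couplings and to an entropy transport problem, whose minimizers give the solution in closed form. Their proof dualizes twice and then uses complementary slackness. We give a direct proof from the bounds $1-1/x\le\log x\le x-1$. The remainder in the main estimate is a sum of squares, so the computation that compares the optimal values also identifies the minimizers. The same computation shows that optimal flows commute with state aggregation. No hypothesis is added.
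\end{abstract}

\section{Introduction}\label{sec:intro}

A cell population sorted into finitely many types is described at each time by a nonnegative vector. Between two observations, cells change type, divide and die. One therefore looks for transition rates $q_t$ and growth rates $g_t$ for which
\begin{equation}\label{eq:forward}
\partial_t\mu_t(i)=\sum_{j\ne i}\mu_t(j)q_t(j,i)-\mu_t(i)\sum_{j\ne i}q_t(i,j)+\mu_t(i)g_t(i)
\end{equation}
carries one observation to the next. In continuous space, an interpolation can be selected by the least action principle of Benamou and Brenier \cite{BB}, or by its WFR extension when mass varies \cite{CPSV1,KMV,LMS}. Ying, Wang, Zhou and Zhang \cite{YWZZ} introduced a dynamic WFR problem on a finite set. Their central result, spread over several propositions, is that its dynamic, semi-coupling and entropy transport forms have the same value, and that an entropy minimizer determines an optimal flow explicitly. We take this as their main theorem. They also prove a metric theorem and a theorem on exact consistency under state aggregation.

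The substantial step is the passage between semi-couplings and entropy transport. Liero, Mielke and Savar\'e \cite[Section~5]{LMS} and Chizat, Peyr\'e, Schmitzer and Vialard \cite[Corollary~5.9]{CPSV2} obtain its continuous version through duality. Following them, \cite{YWZZ} computes a Lagrangian dual, changes variables and dualizes again. A second argument, by first-order conditions, recovers the semi-coupling; see also \cite{LMS,WFRFM}. The values can also be compared without duality \cite[Proposition~11.8]{Peyre}. The standard primal route writes the two-point cost as a minimum over a scale parameter and applies Jensen's inequality to each marginal entropy. To describe all minimizers along that route, one must then examine the cases of equality.

Our proof replaces these steps by the one-line estimate \eqref{eq:key} and its easy converse \eqref{eq:easy}. First, the two estimates give equality of the values, with no dual problem and no auxiliary inequality for entropies. Second, the remainder in \eqref{eq:key} is a sum of squares, whose vanishing is the formula for the optimal semi-couplings. Third, the estimate allows many particles to join the same two states. It therefore also replaces the sublinearity lemma of \cite{YWZZ} and the equality analysis in their aggregation theorem.

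The objects that we compare are known. Rescaling a plan by its marginal densities, the weight \eqref{eq:plan} and the easy inequality \eqref{eq:easy} all belong to the homogeneous formulation of \cite{LMS}. The composition of our two constructions is the multiplicative update that Chapel et al.\ \cite[(6)]{Chapel} derive from Jensen's inequality. What we add is the estimate \eqref{eq:key} and the proof built on it. The flow matching and perturbation results of \cite{YWZZ} are not revisited.

Section~\ref{sec:wfr} contains the main theorem and its complete proof. Section~\ref{sec:markov} reads off the rates in \eqref{eq:forward}, Section~\ref{sec:multiscale} treats aggregation, and Section~\ref{sec:conclusion} concludes. Two complements are proved in the appendix. No proof below relies on a cited result.

\section{The discrete Wasserstein--Fisher--Rao problem}\label{sec:wfr}

Let $\cX=\{1,\dots,N\}$, let $\cM_+(\cX)=[0,\infty)^N$, and write $|\rho|=\sum_i\rho_i$. As in \cite{YWZZ}, fix $\delta>0$ and costs $0\le C_{ij}<\pi^2\delta^2$. Put
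\[
\theta_{ij}=\frac{\sqrt{C_{ij}}}{2\delta}\in[0,\pi/2),\qquad \zeta_{ij}=\cos\theta_{ij}>0 .
\]
We first remove the time variable, then solve the static problem, and finally return to the flow.

\subsection{The dynamic form}

A \emph{path} consists of an absolutely continuous mass $m:[0,1]\to[0,\infty)$ and a progress variable $k:[0,1]\to[0,1]$, locally absolutely continuous on $\{m>0\}$, with $k(0)=0$ and $k(1)=1$. Thus $k$ may jump where there is no mass, as in the zero-mass paths of \cite{YWZZ}. The action of a path from $i$ to $j$ is
\[
\mathcal A_{ij}[m,k]=\int_{\{m>0\}}\Bigl(C_{ij}\,m\dot k^2+\delta^2\frac{\dot m^2}{m}\Bigr)\dd t .
\]

\begin{definition}[Dynamic WFR \cite{YWZZ}]
For $\rho,\eta\in\cM_+(\cX)$, let $\WFR_\delta^2(\rho,\eta)$ be the infimum of $\sum_{i,j}\mathcal A_{ij}[m_{ij},k_{ij}]$ over paths with $\sum_jm_{ij}(0)=\rho_i$ and $\sum_im_{ij}(1)=\eta_j$.
\end{definition}

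For masses $a,b\ge0$, the \emph{travelling Dirac} from $i$ to $j$ is the path obtained by writing a segment in polar coordinates:
\begin{equation}\label{eq:segment}
\sqrt{m(t)}\,e^{\ii\theta_{ij}k(t)}=(1-t)\sqrt a+t\sqrt b\,e^{\ii\theta_{ij}} .
\end{equation}
This determines $k$ on $(0,1)$ except in two cases. If $a=b=0$, take $k(t)=t$. Otherwise, if $\theta_{ij}=0$, take the limiting value $k(t)=t\sqrt{b/m(t)}$. Define
\begin{align*}
T_{ij}(a,b;t)&=m(t)\bigl[(1-k(t))\delta_i+k(t)\delta_j\bigr],\\
D_{ij}(a,b)&=\bigl|\sqrt a-\sqrt b\,e^{\ii\theta_{ij}}\bigr|^2=a+b-2\zeta_{ij}\sqrt{ab},
\end{align*}
where $\delta_i$ is the unit mass at $i$. Both are homogeneous of degree one in $(a,b)$. The next computation is classical \cite{CPSV1,LMS}, and is also the one used in \cite{YWZZ}.

\begin{proposition}[Cost of one pair]\label{prop:pair}
Among paths with $m(0)=a$ and $m(1)=b$, the travelling Dirac minimizes $\mathcal A_{ij}$, and its action is $4\delta^2D_{ij}(a,b)$.
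\end{proposition}

\begin{proof}
For any path, the curve $z=\sqrt m\,e^{\ii\theta_{ij}k}$ is continuous and the action is $4\delta^2\int_{\{z\ne0\}}|\dot z|^2\dd t$. Moreover $\int_{\{z\ne0\}}|\dot z|\dd t\ge|z(1)-z(0)|$. (If $z$ has zeros, the parts before the first and after the last already contribute $|z(0)|+|z(1)|$.) Cauchy--Schwarz gives the lower bound, and the segment \eqref{eq:segment} attains it.
\end{proof}

\subsection{The static and entropy transport forms}

\begin{definition}[Particle systems and semi-couplings]
A \emph{particle system} from $\rho$ to $\eta$ is a finite family $(i_e,j_e,a_e,b_e)_e$ of states $i_e,j_e\in\cX$ and masses $a_e,b_e\ge0$ with
\[
\sum_e a_e\delta_{i_e}=\rho,\qquad \sum_e b_e\delta_{j_e}=\eta .
\]
Its cost is $\cJ=\sum_eD_{i_ej_e}(a_e,b_e)$, and its flow is $\mu_t=\sum_eT_{i_ej_e}(a_e,b_e;t)$. A \emph{semi-coupling} $(a,b)$ is a particle system with exactly one particle $(i,j,a_{ij},b_{ij})$ for each pair of states.
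\end{definition}

Semi-couplings were introduced in \cite{CPSV2}, and particle systems are a finite version of the cone plans of \cite{LMS}. For a nonnegative $N\times N$ matrix $\gamma$, called a \emph{plan}, the entropy transport cost is
\[
\Phi(\gamma)=-2\sum_{i,j}\gamma_{ij}\log\zeta_{ij}+\KL(\gamma\one\,|\,\rho)+\KL(\gamma^T\one\,|\,\eta).
\]
Here $\KL(r\,|\,\rho)=\sum_i[r_i\log(r_i/\rho_i)-r_i+\rho_i]$, where the logarithmic term is $0$ if $r_i=0$ and $+\infty$ if $r_i>0=\rho_i$. So $\Phi(\gamma)$ is finite exactly when $\gamma_{ij}=0$ for all pairs with $\rho_i\eta_j=0$. Such a plan has \emph{marginal densities} $\sigma,\tau$, defined by
\[
\sum_j\gamma_{ij}=\sigma_i\rho_i,\qquad \sum_i\gamma_{ij}=\tau_j\eta_j ,
\]
with $\sigma_i=1$ if $\rho_i=0$ and $\tau_j=1$ if $\eta_j=0$. Every particle system has an \emph{associated plan} of finite cost, namely
\begin{equation}\label{eq:plan}
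\gamma_{ij}=\sum_{e:\,(i_e,j_e)=(i,j)}h_e,\qquad h_e=\zeta_{i_ej_e}\sqrt{a_eb_e}.
\end{equation}

\begin{theorem}[Equivalence of the forms and of their minimizers]\label{thm:main}
For all $\rho,\eta\in\cM_+(\cX)$,
\begin{equation}\label{eq:main}
\frac{\WFR_\delta^2(\rho,\eta)}{4\delta^2}
=\min_{\text{\rm semi-couplings}}\cJ
=\min_{\text{\rm particle systems}}\cJ
=\min_{\gamma\ge0}\Phi(\gamma).
\end{equation}
If $\rho\neq0$ and $\eta\ne0$, the minimizers correspond as follows.
\begin{enumerate}
\item[\rm(i)] If $\gamma$ minimizes $\Phi$, then its marginal densities are positive, $\sigma_i\tau_j=\zeta_{ij}^2$ wherever $\gamma_{ij}>0$, and $(\gamma_{ij}/\sigma_i,\ \gamma_{ij}/\tau_j)_{i,j}$ is an optimal semi-coupling.
\item[\rm(ii)] If a particle system is optimal, then its associated plan minimizes $\Phi$, and the marginal densities of that plan satisfy $(a_e,b_e)=h_e\,(1/\sigma_{i_e},\,1/\tau_{j_e})$ for every $e$.
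\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:pair}, the left side of \eqref{eq:main} is the infimum of $\cJ$ over semi-couplings. Let $M=|\rho|+|\eta|$. If $\rho=0$ or $\eta=0$, every particle system costs $M$, and the only finite value of $\Phi$ is $\Phi(0)=M$. Assume that both are nonzero. For a plan of finite cost, collecting the logarithms gives
\begin{equation}\label{eq:phi}
\Phi(\gamma)=M+2\sum_{\gamma_{ij}>0}\gamma_{ij}(\log x_{ij}-1),
\qquad x_{ij}=\frac{\sqrt{\sigma_i\tau_j}}{\zeta_{ij}} .
\end{equation}

\emph{From particles to a plan.} Take any particle system and its associated plan $\gamma$. Abbreviate $\sigma_{i_e},\tau_{j_e},x_{i_ej_e}$ to $\sigma_e,\tau_e,x_e$. By the definitions,
\[
\cJ=M-2\sum_eh_e,\qquad h_ex_e=\sqrt{\sigma_ea_e\,\tau_eb_e},\qquad
\sum_e\sigma_ea_e=\sum_i\sigma_i\rho_i=\sum_eh_e ,
\]
and likewise $\sum_e\tau_eb_e=\sum_eh_e$. Hence $\log x\le x-1$ gives
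\begin{equation}\label{eq:key}
\Phi(\gamma)-\cJ=2\sum_{h_e>0}h_e\log x_e\le2\sum_eh_e(x_e-1)
=-\sum_e\Bigl(\sqrt{\sigma_ea_e}-\sqrt{\tau_eb_e}\Bigr)^2 .
\end{equation}

\emph{From a plan to particles.} The function $\Phi$ is continuous and coercive on the closed cone where it is finite, so it has minimizers. Let $\gamma$ be any of them. If $\sigma_i=0$, then $\rho_i>0$ and row $i$ is zero. Adding a small $\varepsilon>0$ to an entry $\gamma_{ij}$ with $\eta_j>0$ would change $\Phi$ by at most $\varepsilon\log\varepsilon+O(\varepsilon)<0$. Thus $\sigma>0$, and likewise $\tau>0$. So $(\gamma_{ij}/\sigma_i,\gamma_{ij}/\tau_j)_{i,j}$ is a semi-coupling, and by $1-1/x\le\log x$ its cost is
\begin{equation}\label{eq:easy}
\cJ=M-2\sum_{i,j}\frac{\gamma_{ij}}{x_{ij}}\le\Phi(\gamma).
\end{equation}

By \eqref{eq:key}, no particle system costs less than $\min\Phi$. Therefore \eqref{eq:easy} is an equality, which forces $x_{ij}=1$ wherever $\gamma_{ij}>0$. This proves \eqref{eq:main} and (i). For an optimal particle system, \eqref{eq:key} shows that its plan minimizes $\Phi$ and that every square vanishes. Thus $\sigma_ea_e=\tau_eb_e=h_ex_e$, and $h_ex_e=h_e$ by (i). This proves (ii).
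\end{proof}

\begin{remark}[General spaces]\label{rem:general}
The equality between the semi-coupling and entropy transport values does not depend on $\cX$ being finite. The same two estimates prove it on arbitrary measurable spaces; see Appendix~\ref{app:general}.
\end{remark}

Because \eqref{eq:main} admits all particle systems, the usual gluing proof of the metric theorem of \cite{YWZZ} needs no final merging step. It is given in Appendix~\ref{app:metric}.

\begin{theorem}[WFR is a distance]\label{thm:metric}
If $C^{1/p}$ is a metric on $\cX$ for some $p\in[1,2]$, then $\WFR_\delta$ is a metric on $\cM_+(\cX)$.
\end{theorem}

\subsection{The optimal flow in closed form}

Following \cite{YWZZ}, a \emph{WFR flow} is the flow of an optimal semi-coupling. Its paths attain the dynamic infimum, by Proposition~\ref{prop:pair}. If $\rho=0$ or $\eta=0$, every particle system is optimal and has flow $(1-t)^2\rho+t^2\eta$. Otherwise, Theorem~\ref{thm:main} and homogeneity show that the flows of optimal particle systems, and likewise the WFR flows, are exactly
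\begin{equation}\label{eq:flow}
\mu_t=\sum_{i,j}\gamma_{ij}\,T_{ij}\bigl(1/\sigma_i,\,1/\tau_j;\,t\bigr),
\qquad \gamma\in\operatorname{argmin}\Phi .
\end{equation}
For a given optimal system, $\gamma$ is its associated plan. Where $\gamma_{ij}>0$, inserting $\sigma_i\tau_j=\zeta_{ij}^2$ into \eqref{eq:segment} gives the paths
\begin{equation}\label{eq:paths}
m_{ij}(t)=\gamma_{ij}\Bigl[\frac{(1-t)^2}{\sigma_i}+2t(1-t)+\frac{t^2}{\tau_j}\Bigr],\qquad
k_{ij}(t)=\frac1{\theta_{ij}}\arctan\frac{t\sigma_i\tan\theta_{ij}}{1-t+t\sigma_i}.
\end{equation}
Here and below, expressions at $\theta_{ij}=0$ are read as limits. All other pairs carry no mass.

\section{Markovian reconstruction}\label{sec:markov}

The rates that \cite{YWZZ} obtains by averaging conditional generators can be read directly from the flow, because the flux along each pair is constant in time.

\begin{proposition}[Explicit rates]\label{prop:markov}
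Let $\rho,\eta\ne0$. For $0<t<1$, the flow \eqref{eq:flow} solves \eqref{eq:forward} with
\[
q_t(i,j)=\frac{\gamma_{ij}}{\mu_t(i)}\,\frac{\tan\theta_{ij}}{\theta_{ij}}\quad(j\ne i),\qquad
g_t(i)=\frac1{\mu_t(i)}\sum_j\bigl[\dot m_{ij}(1-k_{ij})+\dot m_{ji}k_{ji}\bigr]
\]
when $\rho_i+\eta_i>0$, and with $q_t(i,\cdot)=0$ and $g_t(i)=0$ otherwise.
\end{proposition}

\begin{proof}
We have $\mu_t(i)=\sum_j[m_{ij}(1-k_{ij})+m_{ji}k_{ji}]$. If $\rho_i+\eta_i=0$, row $i$ and column $i$ of $\gamma$ vanish, and so does every term of \eqref{eq:forward}. Otherwise one of them is nonzero, and $\mu_t(i)>0$ by \eqref{eq:paths}. The segment $z$ in \eqref{eq:segment}, with $(a,b)=(\gamma_{ij}/\sigma_i,\gamma_{ij}/\tau_j)$, satisfies
\[
\theta_{ij}\,m_{ij}\dot k_{ij}=\operatorname{Im}(\bar z\dot z)=\sqrt{ab}\,\sin\theta_{ij}=\gamma_{ij}\tan\theta_{ij}.
\]
When $\theta_{ij}=0$, the definition of $k$ gives $m_{ij}\dot k_{ij}=\sqrt{ab}=\gamma_{ij}$. Hence $\mu_t(i)q_t(i,j)=m_{ij}\dot k_{ij}$, and \eqref{eq:forward} is the product rule applied to $\mu_t(i)$.
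\end{proof}

\section{Consistency across scales}\label{sec:multiscale}

Let $P:\cX\to\bar\cX$ be a surjection onto a coarse state space with costs $\bar C$. Write $(P_\#\rho)_A=\sum_{P(i)=A}\rho_i$, and put $\bar\rho=P_\#\rho$ and $\bar\eta=P_\#\eta$. The \emph{aggregation} $(\bar a,\bar b)$ of a fine semi-coupling is obtained by summing $(a_{ij},b_{ij})$ over $P(i)=A$ and $P(j)=B$. The product lifting in the next proof is that of \cite{YWZZ}. The rest is Theorem~\ref{thm:main} on the coarse space.

\begin{theorem}[Exact aggregation]\label{thm:coarse}
Suppose that $C_{ij}=\bar C_{P(i)P(j)}$ for all $i,j$. Then $\WFR_\delta(\rho,\eta)=\WFR_\delta(\bar\rho,\bar\eta)$. Aggregation maps the optimal fine semi-couplings onto the optimal coarse ones. The flows of an optimal fine semi-coupling and of its aggregation satisfy
\[
P_\#\mu_t^{\rm fine}=\mu_t^{\rm coarse}\qquad(0\le t\le1).
\]
\end{theorem}

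\begin{proof}
The case $\rho=0$ or $\eta=0$ follows from the value $|\rho|+|\eta|$ and the flow $(1-t)^2\rho+t^2\eta$ found above. Assume that both are nonzero.

A fine semi-coupling is a coarse particle system $(P(i),P(j),a_{ij},b_{ij})_{i,j}$ with the same cost and with flow $P_\#\mu_t^{\rm fine}$. Conversely, write $\rho_i=u_i\bar\rho_{P(i)}$ and $\eta_j=v_j\bar\eta_{P(j)}$, where $u,v\ge0$ sum to one on each block. Any coarse semi-coupling $(\bar a,\bar b)$ is the aggregation of the fine semi-coupling $u_iv_j\,(\bar a_{P(i)P(j)},\bar b_{P(i)P(j)})$, which has the same cost by homogeneity. By \eqref{eq:main}, the two values agree and every coarse optimum lifts to a fine one.

An optimal fine semi-coupling is therefore an optimal coarse particle system. Let $\gamma$ be its associated coarse plan. By Theorem~\ref{thm:main}(ii), $\gamma$ is optimal and the aggregation is $(\gamma_{AB}/\sigma_A,\gamma_{AB}/\tau_B)$. This semi-coupling is optimal by (i), and both flows equal \eqref{eq:flow} for this $\gamma$.
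\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the entropy transport cost is written with a single logarithm, the two elementary bounds on that logarithm compare it with the semi-coupling cost in both directions. The upper bound leaves a sum of squares. Its vanishing says that all particles joining two given states change mass in the same ratio. This one fact gives the closed form of the discrete WFR flow and its invariance under aggregation.

\appendix
\section{Proofs of the complements}

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}

The argument is the gluing construction of \cite[Theorem~3.7]{CPSV2}, also used in \cite{YWZZ}, written with three vectors. Since $p/2\le1$, the function $\theta=(C^{1/p})^{p/2}/(2\delta)$ is a metric. Reversing particles shows that $\WFR_\delta$ is symmetric. A particle costs zero exactly when $a_e\delta_{i_e}=b_e\delta_{j_e}$. As the minimum is attained, $\WFR_\delta(\rho,\eta)=0$ exactly when $\rho=\eta$.

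Let $(a,b)$ and $(a',b')$ be optimal semi-couplings from $\rho$ to $\beta$ and from $\beta$ to $\eta$. Write $b_{ij}=u_{ij}\beta_j$ and $a'_{jl}=\beta_jv_{jl}$, where $u,v\ge0$ and $\sum_iu_{ij}=\sum_lv_{jl}=1$; any such weights will do when $\beta_j=0$. Define $X,Y,Z\in\mathbb C^{N^3}$ by
\[
X_{ijl}=\sqrt{a_{ij}v_{jl}}\,e^{-\ii\theta_{ij}},\qquad
Y_{ijl}=\sqrt{u_{ij}\beta_jv_{jl}},\qquad
Z_{ijl}=\sqrt{u_{ij}b'_{jl}}\,e^{\ii\theta_{jl}} .
\]
Then $2\delta\|X-Y\|=\WFR_\delta(\rho,\beta)$ and $2\delta\|Y-Z\|=\WFR_\delta(\beta,\eta)$. The particles $(i,l,a_{ij}v_{jl},u_{ij}b'_{jl})$, indexed by triples, form a system from $\rho$ to $\eta$. Its cost is at most $\|X-Z\|^2$, because $\theta_{il}\le\theta_{ij}+\theta_{jl}<\pi$. By \eqref{eq:main}, $\WFR_\delta(\rho,\eta)\le2\delta\|X-Z\|$, and the Euclidean triangle inequality finishes the proof. \qed

\subsection{Proof of Remark~\ref{rem:general}}\label{app:general}

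Let $\rho,\eta$ be finite measures on a nonempty measurable space $\Omega$, and let $\zeta:\Omega^2\to[0,1]$ be measurable. A semi-coupling is now a pair of measures on $\Omega^2$ such that $a$ has first marginal $\rho$ and $b$ has second marginal $\eta$. Its cost is $\cJ=M-2\int\zeta\dd\sqrt{ab}$, where $\sqrt{ab}$ is defined through densities with respect to $a+b$. Define $\Phi$ with integrals in place of sums. We show that $\inf\cJ=\inf\Phi$.

If a finite measure $\gamma$ has marginals $\sigma\rho$ and $\tau\eta$, then $\log\sigma$ and $\log\tau$ have $\gamma$-integrable negative parts, since $s\log s$ is bounded below. So \eqref{eq:phi} holds in $(-\infty,\infty]$, with an integral against $\gamma$.

Given a semi-coupling, let $\gamma=\zeta\sqrt{ab}$. It is absolutely continuous with respect to both $a$ and $b$, so its marginals have densities $\sigma,\tau$. Moreover,
\[
2\int x\dd\gamma\le2\int\sqrt{\sigma\tau}\dd\sqrt{ab}\le\int\sigma\dd a+\int\tau\dd b=2\gamma(\Omega^2).
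\]
Hence $\Phi(\gamma)-\cJ=2\int\log x\dd\gamma\le2\int(x-1)\dd\gamma\le0$.

Conversely, let $\Phi(\gamma)<\infty$ and fix $o\in\Omega$. The measures
\[
a=\gamma/\sigma+(\one_{\{\sigma=0\}}\rho)\otimes\delta_o,\qquad
b=\gamma/\tau+\delta_o\otimes(\one_{\{\tau=0\}}\eta)
\]
form a semi-coupling with $\sqrt{ab}\ge\gamma/\sqrt{\sigma\tau}$. Therefore $\cJ\le M-2\int x^{-1}\dd\gamma\le\Phi(\gamma)$. \qed

\end{document}
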